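# The Price of Not Assuming Independence When Combining Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax aggregation rule of Balsubramani and Freund assumes nothing about how the errors of an ensemble are related. We determine what this caution costs when the errors are in fact independent. The worst ratio of minimax error to Bayes error is $\sqrt3$ for equally accurate classifiers, tends to $1.5088\ldots$ for weak ones, and is $(2+o(1))\,p/\log_2p$ for $p$ arbitrary ones. Among ensembles of any size with Bayes error $\beta$, it is $\Theta\big(\sqrt{\ln(1/\beta)}/\ln\ln(1/\beta)\big)$.

**Keywords:** Ensemble aggregation, minimax, naive Bayes, jury theorem

## 1. Introduction

Consider $p$ binary classifiers voting on a label $y\in\{-1,+1\}$. We know how accurate each one is, and we have enough unlabeled data to know the joint distribution of their votes. If their errors are independent, the best way to combine them is the naive Bayes weighted vote.

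But independence concerns the votes *given the label*, and unlabeled data cannot confirm it. Balsubramani and Freund (2015) do without it. They predict against the worst labeling that fits the accuracies and the unlabeled votes, and they solve the resulting game exactly.

Two small cases show what is at stake. Each has three classifiers with independent errors and equally likely labels.

In the first, each classifier errs with probability $1/3$, so the majority errs with probability $7/27$. The vote is unanimous one third of the time. An adversary can make every unanimous vote correct and label every split vote by a coin flip. This changes neither the distribution of the votes nor any error rate, and now no rule has error below $1/3$. Without the independence assumption, the whole benefit of voting is gone.

In the second, each classifier errs with probability $0.1$, so the majority errs with probability $0.028$. The expected number of wrong votes is $0.3$. Split votes have probability $0.27$ and always contain a wrong vote, and each mistake of the majority needs at least one more. So the majority errs with probability at most $0.03$, however the errors are related. Here the assumption is worth almost nothing.

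How much can it be worth? Balsubramani and Freund remark in passing that independently drawn ensembles should also give large gains in their game, but they do not compare those gains with what independence itself would give. We make this comparison and obtain matching upper and lower bounds. The upper bounds amount to a jury theorem without independence: an ensemble whose accuracies and unlabeled votes *look* independent can be combined nearly as well as one that is.

Section 2 fixes notation and recalls the game. Section 3 states the results, and Section 4 transfers them to finite test sets. Section 5 explains them through examples. Earlier work is covered in Section 6 and open problems in Section 7. The proofs are in the appendices.

## 2. Preliminaries

Write $\mathbf x\in\{-1,+1\}^p$ for the vector of votes. The **pattern** $\xi=y\mathbf x$ records which votes are correct. Fix a **correlation vector** $\mathbf b\in[0,1)^p$. In the **independent model** $\mathcal D_{\mathbf b}$, the signs $y,\xi_1,\dots,\xi_p$ are independent, $y$ is uniform, and $\mathbb E\xi_i=b_i$. Classifier $i$ thus has error $(1-b_i)/2$.

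Let $w_i=\frac12\ln\frac{1+b_i}{1-b_i}$, and call $S=\mathbf w^\top\xi$ the **score**. The law of the pattern and the law of the unlabeled votes are
$$
P(\xi)=\frac{e^{S}}{Z},\qquad \mu(\mathbf x)=\frac{P(\mathbf x)+P(-\mathbf x)}2,\qquad\text{where } Z=\prod_{i=1}^p2\cosh w_i .
$$
The Bayes rule is $\operatorname{sgn}(\mathbf w^\top\mathbf x)$, and the **Bayes error** is
$$
\beta(\mathbf b)=P(S<0)+\tfrac12P(S=0)=\frac1{2Z}\sum_\xi e^{-|S|}.\tag{1}
$$

A joint law $\mathcal D$ of $(\mathbf x,y)$ is **feasible** if $\mathbf x$ has law $\mu$ and $\mathbb E_{\mathcal D}[y\mathbf x]\ge\mathbf b$ in every coordinate. A randomized rule $g:\{-1,+1\}^p\to[-1,1]$ has error $\operatorname{err}_{\mathcal D}(g)=\frac12(1-\mathbb E_{\mathcal D}[y\,g(\mathbf x)])$. The **minimax error** is
$$
\varepsilon(\mathbf b)=\min_g\ \max_{\mathcal D\text{ feasible}}\ \operatorname{err}_{\mathcal D}(g).
$$
This is the game of Balsubramani and Freund with the test examples weighted by $\mu$. Writing $[a]_+=\max(a,0)$, its *slack function* is $\gamma(\sigma)=\mathbb E_\mu[\,|\mathbf x^\top\sigma|-1]_+-\mathbf b^\top\sigma$.

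**Proposition 1 (Balsubramani and Freund, 2015).** *We have $\varepsilon(\mathbf b)=\min_{\sigma\ge0}L(\sigma)$, where*
$$
L(\sigma):=\frac{1+\gamma(\sigma)}2=\mathbb E_P\,\ell(\sigma^\top\xi),\qquad \ell(a)=\frac{[1-a]_++[-1-a]_+}2 .
$$

Their argument is unaffected by the weights. By linear programming duality, the worst-case correlation of $g$ is $\max_{\sigma\ge0}\{\mathbf b^\top\sigma-\mathbb E_\mu|\mathbf x^\top\sigma-g(\mathbf x)|\}$. For fixed $\sigma$, the best $g$ clips $\mathbf x^\top\sigma$ to $[-1,1]$. The second expression for $L$ follows from $\mathbf b=\mathbb E_P\xi$. The function $\ell$ is the minimax hinge loss of Farnia and Tse (2016).

## 3. The Price of the Minimax Guarantee

**Definition 2 (Price).** The *price* of an ensemble is $\rho(\mathbf b)=\varepsilon(\mathbf b)/\beta(\mathbf b)$.

Since $\mathcal D_{\mathbf b}$ is feasible, $\rho\ge1$. Our main result says how large the price can be, in terms of the size of the ensemble and in terms of its Bayes error.

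**Theorem 3 (Worst-Case Price).**

*(a) As $p\to\infty$,*
$$
\sup_{\mathbf b\in[0,1)^p}\rho(\mathbf b)=(2+o(1))\,\frac p{\log_2p}.
$$

*(b) As $\delta\to0$, with the supremum taken over ensembles of all sizes,*
$$
\sup_{\mathbf b\,:\ \beta(\mathbf b)=\delta}\rho(\mathbf b)=\Theta\left(\frac{\sqrt{\ln(1/\delta)}}{\ln\ln(1/\delta)}\right).
$$

So the price is unbounded, though it grows far too slowly to affect the error exponent. The ensembles that attain these rates mix very different accuracies. In the setting of Condorcet's jury theorem the price is a small constant.

**Theorem 4 (Equal Accuracies).** *If $b_1=\dots=b_p=b$, then $\rho\le\sqrt3$. For fixed $b=\tanh w>0$, as $p\to\infty$ through odd values,*
$$
\rho\ \longrightarrow\ \min_{k=1,3,5,\dots}\ \frac{\cosh kw}{k\sinh w}.
$$
*This limit equals $\sqrt3$ when $b=1/\sqrt3$.*

The price is also bounded, whatever the size of the ensemble, as long as no single classifier is nearly perfect. Put
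$$
\kappa=\min_{t>0}\frac{\cosh t}t=1.5088\ldots
$$

**Theorem 5 (Bounded Accuracies).** *Let $u=\max_iw_i$. Then $\rho\le4u+4$. As $u\to0$, we have $\rho\le\kappa+O(\sqrt u)$ uniformly in $p$ and $\mathbf b$, and $\kappa$ cannot be replaced by a smaller constant.*

These upper bounds also apply to the actual error of a minimax rule on independent data. One might hope that a large price reflects only a pessimistic guarantee, with the predictions themselves remaining good. It does not.

**Proposition 6 (Actual Error).** *For large $p$, there is an ensemble of at most $p$ classifiers on which every minimax rule $g$ has $\operatorname{err}_{\mathcal D_{\mathbf b}}(g)/\beta=\Omega(p/\log p)$. For small $\delta$, there is an ensemble with $\beta=\delta$ on which every minimax rule has $\operatorname{err}_{\mathcal D_{\mathbf b}}(g)/\beta=\Omega\big(\sqrt{\ln(1/\delta)}/\ln\ln(1/\delta)\big)$.*

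## 4. Finite Test Sets

The original game is played on $n$ test examples. Let $\hat\varepsilon_n$ be its minimax error when the predictor is given the votes on these examples and the exact correlation of each classifier on them.

**Proposition 7.** *If the examples are drawn i.i.d. from any feasible law, then $\mathbb E\hat\varepsilon_n\le\varepsilon(\mathbf b)$ for every $n$. If they are drawn from $\mathcal D_{\mathbf b}$, then $\hat\varepsilon_n\to\varepsilon(\mathbf b)$ almost surely.*

The upper bounds of Theorems 3–5 therefore hold in expectation at every test set size, and they remain sharp for large test sets. Estimating the correlations is a separate cost. Lowering each $b_i$ by $\eta$ adds $\eta\|\sigma\|_1/2$ to the guarantee given by a weighting $\sigma$.

## 5. Interpretation and Discussion

### 5.1 Confident Mistakes

The adversary gains by an exchange. It corrects a mistake that naive Bayes makes with score $-R$, which raises the accuracies of the classifiers. It then spends this surplus on spoiling about $R/t$ correct decisions of small score $t$.

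Correct decisions of score $t$ are $e^{2t}$ times as likely as mistakes of score $-t$. Having enough of them to spoil therefore requires $t\gtrsim\frac12\ln R$. This suggests a price of at most about $2R/\ln R$, where $R$ is the typical size of the score on a mistake. Lemma 9 makes this precise.

The lower bounds must arrange for this exchange to balance for every classifier at once, using only a product distribution.

### 5.2 Why a Square Root

The independent model has a logistic posterior, but that alone does not give Theorem 3(b). Take $p\ge3$ odd, and give the patterns the following unnormalized masses, spread evenly within each column.

| $\sum_i\xi_i$ | $p$ | $1$ | $-1$ | $-p$ |
|---|---|---|---|---|
| true mass | $p^p$ | $2p$ | $2$ | $1$ |
| adversary's mass | $p^p+1$ | $p$ | $p+2$ | $0$ |

The true log-odds of the label are $(\ln p)\sum_ix_i$. The two rows give the same accuracies and the same unlabeled votes, yet their Bayes errors are in the ratio $3:p$. Since $\ln(1/\beta)\sim p\ln p$, this dependent ensemble loses a factor of order at least $\ln(1/\beta)/\ln\ln(1/\beta)$. The square root comes from the product structure.

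### 5.3 How a Large Jury Hedges

The minimizing $k$ in Theorem 4 describes the limiting minimax rule. It follows the majority when the majority leads by at least $k$ votes, and randomizes linearly on closer votes. This width does not grow with the jury.

| error of each classifier | $0.10$ | $0.211\ldots$ | $0.30$ | $0.45$ | $\to1/2$ |
|---|---|---|---|---|---|
| best $k$ | $1$ | $1$ or $3$ | $3$ | $11$ | $\approx1.2/b$ |
| limiting price | $1.25$ | $1.732$ | $1.468$ | $1.514$ | $1.509$ |

The worst case occurs where the plain majority vote stops being optimal.

## 6. Related Work

The game and its solution are due to Balsubramani and Freund (2015). Farnia and Tse (2016) place such games in a maximum-entropy framework. Arachie and Huang (2019) and Mazzetto et al. (2021) give related guarantees for dependent sources of weak supervision. When only the individual sources are known, and not the joint law of their votes, a single best source is already minimax. This is shown by Balsubramani and Freund, and for general signals in binary decision problems by de Oliveira, Ishii and Lin (2021).

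The independent model is the symmetric case of the model of Dawid and Skene (1979), and its optimal weights appear in Nitzan and Paroush (1982). Berend and Kontorovich (2015) and Kontorovich and Avital (2025) bound its Bayes error. Our theorems turn any such upper bound into a guarantee that holds for all feasible laws.

The closest work is that of An and Dasgupta (2024), who compare the adversarial and Dawid–Skene approaches under log loss. There the minimax prediction is the maximum-entropy feasible labeling, which in our setting is the independent model's own posterior. So under log loss there is no price.

That fact also yields the best general bound on $\rho$ that we know how to extract from earlier results. The inequality of Hellman and Raviv (1970) and Fano's inequality show that $\varepsilon$ is at most half the binary entropy of $\beta$ in bits, so $\rho=O(\ln(1/\beta))$. Theorem 3(b) improves this by more than a square root and is optimal. Theorems 4 and 5 replace it by constants.

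By Proposition 1, our results also compare a convex surrogate risk with the Bayes error. Bshouty and Long (2009) make such a comparison for the hinge loss, in models where each hidden variable affects many features. Ben-David et al. (2012) give distribution-free comparisons with the margin error. We have not found the ratio $\rho$, or the rates and constants above, in earlier work.

Our proofs borrow three classical devices: the reflection principle, the stopping argument behind the inequalities of Ottaviani and Hoffmann-Jørgensen (1974), and the encoding of several linear equations in one subset sum (Karp, 1972).

## 7. Conclusions and Open Problems

Once the accuracies and the unlabeled votes are known, assuming independence lowers the guaranteed error by at most a small constant factor for equally accurate or weak classifiers. For general ensembles the factor is unbounded, and we have found its growth rate. Some questions remain.

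- What is the leading constant in Theorem 3(b)?
- What is the exact growth of the worst price as a function of $\max_iw_i$?
- Does the square root persist for class-dependent error rates, abstentions, or more than two labels?

## Appendix A. Proof of Theorem 3

All our upper bounds come from rescaling the naive Bayes weights. Define a probability distribution $Q$ and two numbers by
$$
Q(\xi)=\frac{e^{-|S|}}{2Z\beta},\qquad R=\mathbb E_Q|S|=\frac{\mathbb E_P[-S]_+}{\beta},\qquad s_0=\min_\xi|S| .
$$

**Lemma 8.** *For $t>0$, we have $\rho\le L(\mathbf w/t)/\beta=\mathbb E_Qf_t(|S|)$, where*
$$
f_t(s):=\frac1t\left(s+[t-s]_+\frac{1+e^{2s}}2\right)\le\frac st+\frac12+\frac{e^{2t}}{4et}\qquad(s\ge0).
$$

*Proof.* Pairing $\xi$ with $-\xi$ gives
$$
L(\mathbf w/t)=\beta\,\mathbb E_Q\big[e^{2|S|}\ell(|S|/t)+\ell(-|S|/t)\big].
$$
For $s\ge0$ we have $\ell(s/t)=[t-s]_+/(2t)$ and $\ell(-s/t)=\ell(s/t)+s/t$, which gives the identity. The bound on $f_t$ uses $de^{-2d}\le1/(2e)$ with $d=t-s$. ∎

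**Lemma 9.** *There is a function $\phi(M)=(2+o(1))M/\ln M$ such that $R\le s_0+M$ implies $\rho\le\phi(M)$, for all $M\ge3$. Moreover, $R\le s_0+p\ln2$ always holds.*

*Proof.* Put $t_M=\frac12\ln(M/\ln M)>0$ and $\phi(M)=\frac32+(M+M/\ln M)/t_M$. If $s_0\ge t_M$, Lemma 8 with $t=s_0$ gives $\rho\le R/s_0\le1+M/t_M$. Otherwise, Lemma 8 with $t=t_M$ gives $\rho\le\phi(M)$. For the last claim, Jensen's inequality gives
$$
R-s_0\le\ln\mathbb E_Qe^{|S|-s_0}=\ln\frac{2^pe^{-s_0}}{\sum_\xi e^{-|S|}}\le p\ln2.\qquad∎
$$

Taking $M=p\ln2$ proves the upper bound in part (a).

### A.1 The Upper Bound in Part (b)

We need two facts about a partial score $G=\sum_{i\in I}w_i\xi_i$ in which every weight is at most $u$. Fix any order on $I$.

**Lemma 10.** *For $\theta>0$, let $\psi_\theta(a)=\sum_{\xi\in\{\pm1\}^I}e^{-\theta|G-a|}$. Then $\psi_\theta$ is even, and $\psi_\theta(A)\le e^{2\theta u}\psi_\theta(a)$ whenever $0\le a\le A$.*

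*Proof.* Evenness follows from $\xi\mapsto-\xi$. Let $c=(a+A)/2$. If some partial sum of $G$, possibly the empty one, is at least $c$, reverse all signs after the first such partial sum. Otherwise change nothing. This map is an involution. Write $G'$ for the new sum.

In the first case, the partial sum in question lies in $[c,c+u]$, so
$$
|G'-a|\le|2c-G-a|+2u=|G-A|+2u.
$$
In the second case $G'=G<c$, so $|G'-a|\le|G-A|$. Summing over $\xi$ proves the claim. ∎

**Lemma 11.** *Suppose $u>0$ and $\operatorname{Var}_PG\le2u^2$. For every $a\le\mathbb E_PG+2u$,*
$$
\mathbb E_P[a-G]_+\le6u\,P(G<a).
$$

*Proof.* Let $Y=\mathbb E_PG-G$ and $c=\mathbb E_PG-a\ge-2u$, so that $a-G=Y-c$. The variable $Y$ is a sum of independent centered terms, each at most $2u$. Let $E$ be the event that some partial sum of $Y$, possibly the empty one, reaches $c+2u$. On $E$, the first such partial sum lies in $[c+2u,c+4u]$.

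Condition on the terms up to that point. The sum $Y'$ of the remaining terms is centered and has variance at most $2u^2$. So $Y'>-2u$ with probability at least $1/2$, and $\mathbb E[Y']_+=\frac12\mathbb E|Y'|\le u$. Since $Y<c+2u$ outside $E$, it follows that
$$
P(Y>c)\ge\tfrac12P(E),\qquad\mathbb E_P[Y-c-4u]_+\le uP(E).
$$
Hence $\mathbb E_P[Y-c]_+\le4uP(Y>c)+uP(E)\le6uP(Y>c)$. ∎

Now let $u=\sqrt{\ln(1/\beta)}$, and assume $u\ge3$. By (1), $\beta\le2^p/Z$, so
$$
\sum_i\ln\cosh w_i\le u^2.\tag{2}
$$
Call classifier $i$ *strong* if $w_i>u$, and *weak* otherwise. Split the score into its strong and weak parts, $S=W+G$, and factor $Z=Z_{\rm s}Z_{\rm w}$ accordingly.

A strong classifier has $\ln\cosh w_i\ge u-\ln2\ge u/2$. By (2), the number $h$ of strong classifiers is at most $2u$. Using $w\le\sinh w$ and (2) again,
$$
\operatorname{Var}_PG\le\sum_i\frac{w_i^2}{\cosh^2w_i}\le\sum_i\tanh^2w_i\le-\sum_i\ln(1-\tanh^2w_i)\le2u^2 .
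$$
Let $A=\mathbb E_PG+2u>0$. Chebyshev's inequality gives $P(G<A)\ge1/2$. Let $W_0=\min|W|$, which is $0$ if $h=0$.

**Case 1: $W_0\ge A$.** We discard the weak classifiers. The strong ones alone have Bayes error $\beta'=P(W<0)$, and
$$
\beta\ge P(W<0)\,P(G<A)\ge\beta'/2.
$$
By Lemma 9 their price is at most $\phi(2u)$. By Proposition 1, discarding classifiers cannot lower the minimax error. So $\rho\le2\phi(2u)$.

**Case 2: $W_0<A$.** In (1), keep only the terms that extend one fixed strong pattern with $W=-W_0$. Lemma 10 gives
$$
\beta\ge\frac{\psi_1(W_0)}{2Z}\ge\frac{e^{-2u}\psi_1(A)}{2Z}\ge\frac{e^{-2u-A}\,P(G<A)}{2Z_{\rm s}}\ge\frac{e^{-2u-A}}{4Z_{\rm s}} .
$$
Since $4\cdot2^h\le e^{2u}$, for every $r\ge0$ we obtain
$$
P(W\le-A-r)\le\frac{2^he^{-A-r}}{Z_{\rm s}}\le e^{4u-r}\beta.\tag{3}
$$
Next, pointwise,
$$
[-S]_+\le[\min(-W,A)-G]_++[-W-A]_+\mathbf 1\{S<0\}.
$$
By Lemma 11, applied conditionally on $W$, the first term has mean at most $6uP(S<0)\le6u\beta$. By (3), the second has mean at most
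$$
\int_0^\infty\min(\beta,e^{4u-r}\beta)\,dr=(4u+1)\beta.
$$
So $R\le11u$, and Lemma 9 gives $\rho\le\phi(11u)$.

In both cases $\rho=O(u/\ln u)$, as required.

### A.2 An Extremal Ensemble

Let $k$ be a large even integer. Let $m$ be odd with $k/\log_2k-2\le m\le2k/\log_2k$. Let $\lambda\in\{1,2\}$, and let $B\ge11m$ be real. Define $t$ and $M$ by
$$
\binom k{k/2}=\lambda e^{t(m+2)},\qquad M=2\binom k{k/2}e^{-t(m+1)}=2\lambda e^t .
$$
Since $\ln\binom k{k/2}=k\ln2-O(\ln k)$, we have
$$
tm=\Theta(k),\qquad t\ge\tfrac12\ln k-o(1),\qquad me^{-2t}\to0.\tag{4}
$$
All estimates below are as $k\to\infty$ and are uniform in $B$.

Let $r=\lceil\log_2(m+1)\rceil$. A *counter* is a list of $r$ signs. Its value is their weighted sum, with weights $1,2,\dots,2^{r-2}$ and $m+1-2^{r-1}$. The possible values are the odd integers in $[-m,m]$. Each has one or two representations, and $\pm m$ have exactly one. Fix a representation $\chi(j)$ of each value $j$, with $\chi(-j)=-\chi(j)$.

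The ensemble has $k+9+2r$ classifiers, one for each of the following signs:

- a block of $k$ signs, with sum $K$;
- three single signs $a_1,a_2,c$;
- two triples, with sums $T$ and $T'$;
- two counters, with values $U$ and $U'$.

Define the linear forms
$$
D_1=K-\tfrac k2(a_1+a_2),\qquad D_2=T-T'-3(a_1-a_2),
$$
$$
N=B(D_1+3kD_2)+(3m+1)c+\tfrac m2(T+T')+U+U' .
$$
Every sign has a nonzero coefficient $n_i$ in $N$. Give its classifier the weight $w_i=t|n_i|$, and identify $\xi_i$ with that sign multiplied by $\operatorname{sgn}n_i$. Then $S=tN$. We continue to describe patterns by the original signs. This does not affect linear relations among patterns.

A pattern is *invalid* if $(D_1,D_2)\ne(0,0)$. A valid pattern is *balanced* if $a_1=-a_2$, and *unanimous* if $a_1=a_2$.

**Lemma 12.** *Summing over balanced patterns,*
$$
\tfrac12\sum e^{-|S|}=(1+o(1))M,\qquad\tfrac12\sum|N|e^{-|S|}=(1+o(1))mM .
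$$
*All other patterns have $|N|\ge1$, and over them $\sum|N|e^{-|S|}=o(M)$. In particular, $Z\beta=(1+o(1))M$.*

*Proof.* A balanced pattern has $K=0$ and $T=-T'=3a_1$, so $N=(3m+1)c+U+U'$. Hence $|N|=m+1+2j$ for some integer $j\ge0$. For each $c$, exactly $2\binom k{k/2}$ patterns have $j=0$, and at most $4(j+1)$ times as many have any given $j$. Since $t\to\infty$, the terms with $j=0$ dominate both sums.

A unanimous pattern has $K=ka_1$ and $T=T'$, so $N=(3m+1)c+mT+U+U'$ is odd. There are $80$ choices for the signs outside the counters. So each value of $N$ is taken $O(m)$ times, and the sum is $O(me^{-t})$. This is $o(M)$ by (4).

For an invalid pattern, $D_1+3kD_2$ is a nonzero integer, because $|D_1|\le2k$. Hence $|N|\ge B-(8m+1)\ge2(m+2)$. The sum is at most
$$
2^{k+9+2r}\cdot2(m+2)e^{-2t(m+2)}=2^{-k+O(\log k)}.\qquad∎
$$

### A.3 The Adversary's Strategy

The adversary uses the following four sets. The patterns in $\mathcal A_0$ are balanced and have $N=m+1$. Those in $\mathcal A=\mathcal A_1\cup\mathcal A_2\cup\mathcal A_3$ are unanimous and have $N=1$. Signs not specified range over all valid choices, and $j$ is odd.

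| set | $c$ | triples | counters | size | mean |
|---|---|---|---|---|---|
| $\mathcal A_0$ | $1$ | $T=-T'=3a_1$ | $U=U'=-m$ | $2\binom k{k/2}$ | $(1,\,0,\,-1)$ |
| $\mathcal A_1$ | $1$ | $T=T'=-3$ | $(\chi(j),\chi(-j))$, $-m\le j\le m$ | $2(m+1)$ | $(1,\,-1,\,0)$ |
| $\mathcal A_2$ | $-1$ | $T=T'=3$ | $(\chi(j),\chi(2-j))$, $2-m\le j\le m$ | $2m$ | $(-1,\,1,\,1/m)$ |
| $\mathcal A_3$ | $1$ | $T=T'=-1$ | $U=U'=-m$ | $18$ | $(1,\,-1/3,\,-1)$ |

The last column gives the average over the set of $c$, of each sign in the triples, and of each sign in the counters. The block signs and $a_1,a_2$ average to zero in every row. The entry $1/m$ holds because the $m$ vectors $\chi(j)$ with $j\ne-m$ sum to $\chi(m)$, the all-ones vector.

The mean patterns $\bar{\mathcal A}_i$ therefore satisfy
$$
\bar{\mathcal A}_0=\sum_{i=1}^3c_i\bar{\mathcal A}_i,\qquad(c_1,c_2,c_3)=\left(\frac{m-1}2,\ \frac m2,\ \frac32\right).\tag{5}
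$$

Change $P$ into a law $P'$ in two steps.

1. For each $\xi\in\mathcal A_0$, move all the mass of $-\xi$ to $\xi$. The total mass moved is $M/Z$.
2. For $i=1,2,3$ and each $\xi\in\mathcal A_i$, move mass $\alpha(\xi)=c_iM/(Z|\mathcal A_i|)$ from $\xi$ to $-\xi$.

Since $c_i/|\mathcal A_i|\le1/4$ and $P(\xi)=e^t/Z$ on $\mathcal A$,
$$
\alpha(\xi)\le\frac\lambda2P(\xi),\qquad\sum_{\xi\in\mathcal A}\alpha(\xi)=\frac{(m+1)M}Z=(1+o(1))\,m\beta.\tag{6}
$$
In particular, the second step is possible. Both steps preserve $P(\xi)+P(-\xi)$, and by (5) their effects on the mean of $\xi$ cancel. So drawing $\xi\sim P'$ and an independent uniform $y$, and setting $\mathbf x=y\xi$, gives a feasible law $\mathcal D'$.

Under either $\mathcal D_{\mathbf b}$ or $\mathcal D'$, a rule $g$ errs on the pattern $\xi$ with probability $e_g(\xi)=\frac12-\frac14(g(\xi)-g(-\xi))$. Thus
$$
e_g(\xi)+e_g(-\xi)=1.\tag{7}
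$$

Take $\lambda=1$ and $m$ as large as allowed. By (6), both $P'(\xi)$ and $P'(-\xi)$ are at least $\alpha(\xi)$ for $\xi\in\mathcal A$. By (7), every rule has error at least $\sum_{\xi\in\mathcal A}\alpha(\xi)$ under $\mathcal D'$. Hence
$$
\rho\ge(1-o(1))\,m=(2-o(1))\,k/\log_2k.\tag{8}
$$

For part (a), choose $k=p-O(\log p)$ and pad the ensemble to size $p$ with classifiers having $b_i=0$. Padding does not change $\beta$. By Proposition 1 and Jensen's inequality, it does not change $\varepsilon$ either. So (8) is the required lower bound.

For part (b), note that $Z\beta\ge1$ for large $k$. When $B=11m$, the weights sum to $O(tBk)=O(k^2)$. Hence $\ln(1/\beta)\le\ln Z\le C_0k^2$ for an absolute constant $C_0$.

Given a small $\delta$, take the largest even $k$ with $C_0k^2\le\ln(1/\delta)$. Then $\beta\ge\delta$ at $B=11m$. Also, $\beta$ is continuous in $B$, and it tends to $0$ as $B\to\infty$ because $Z\to\infty$ while $Z\beta$ stays bounded. So some $B$ gives $\beta=\delta$. Since $k=\Theta(\sqrt{\ln(1/\delta)})$, (8) completes the proof of Theorem 3. ∎

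## Appendix B. Proof of Theorem 4

If $b=0$ then $\rho=1$, so let $b=\tanh w>0$. When $p$ is even, the majority of the first $p-1$ votes is a Bayes rule. Dropping the last classifier then keeps $\beta$ and cannot lower $\varepsilon$. So we may assume that $p$ is odd.

Under $Q$, the variable $|S|/w$ takes each value $j=1,3,5,\dots$ with probability proportional to $\pi_je^{-jw}$, where
$$
\pi_j=\binom p{(p+j)/2}\Big/\binom p{(p+1)/2}.
$$
The numbers $\pi_j\in[0,1]$ are nonincreasing in $j$, and each tends to $1$ as $p\to\infty$. Let $Q_\infty(j)\propto e^{-jw}$ be the limiting law. For odd $k$, put $F_k(j)=f_{kw}(jw)$. Undoing the pairing in Lemma 8 gives
$$
r_k:=\mathbb E_{Q_\infty}F_k=\frac{\sum_{j\in2\mathbb Z+1}e^{jw}\ell(j/k)}{\sum_{j=1,3,\dots}e^{-jw}}=\frac{\frac2k\cosh(kw)\sum_{i\ge1}ie^{-2iw}}{1/(2\sinh w)}=\frac{\cosh kw}{k\sinh w}.
$$

**The upper bound.** Suppose $F$ is a convex combination of the $F_k$ such that $\mathbb E_{Q_\infty}F\le\sqrt3$ and $\{j:F(j)>\sqrt3\}$ has the form $\{j\ge j_0\}$. Then
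$$
\sum_j\pi_je^{-jw}\big(F(j)-\sqrt3\big)\le\pi_{j_0}\sum_je^{-jw}\big(F(j)-\sqrt3\big)\le0,
$$
and Lemma 8 gives $\rho\le\sqrt3$. We find such an $F$ for every $w$.

Let $q=e^{2w}$. We have $F_1(j)=j$, $F_3(1)=(2+q)/3$, and $F_3(j)=j/3$ for $j\ge3$. We also use that $\cosh t\le\sqrt3\,t$ on $[3/4,7/4]$, which follows by convexity from the two endpoints.

*Case 1: $w\le5/12$.* Since $(k+2)/k\le5/3$ for $k\ge3$, some odd $k\ge3$ has $t=kw\in[3/4,5/4]$. Take $F=F_k$, whose mean is $r_k\le(\cosh t)/t\le\sqrt3$. The function $f_t$ increases beyond $t$, so it suffices to show $f_t\le\sqrt3$ on $[0,t]$. We have $f_t(t)=1$. For $s=(1-d)t$ with $0<d\le1$,
$$
2f_t(s)\le2+d\big(e^{2.5(1-d)}-1\big)\le3.46<2\sqrt3 .
$$
The middle inequality says that the convex function $v(d)=\ln(1+1.46/d)+2.5d$ is at least $2.5$. This follows from its tangent at $0.33$, since $v(0.33)>2.515$ and $0<v'(0.33)<0.03$.

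*Case 2: $w>5/12$ and $q\le3\sqrt3-2$.* Take $F=F_3$. Here $F_3(1)\le\sqrt3$. Also $3w\in[5/4,7/4]$, so $r_3\le\sqrt3$.

*Case 3: $3\sqrt3-2<q\le2+\sqrt3$.* Take $F=(1-\theta)F_1+\theta F_3$ with $\theta=3(\sqrt3-1)/(q-1)\in(0,1)$. Then $F(1)=\sqrt3$, and $F(j)=(1-2\theta/3)j$ for $j\ge3$. With $\nu=2/(q-1)\ge\sqrt3-1$,
$$
\mathbb E_{Q_\infty}[F\mid j\ge3]=\big(1-(\sqrt3-1)\nu\big)(3+\nu).
$$
This decreases in $\nu\ge0$ and equals $\sqrt3$ at $\nu=\sqrt3-1$.

*Case 4: $q>2+\sqrt3$.* Take $F=F_1$, whose mean is $r_1=1+2/(q-1)\le\sqrt3$.

**The limit.** By symmetry and convexity, $L$ has a minimizer of the form $s\mathbf 1$. The function $s\mapsto L(s\mathbf 1)$ is convex and piecewise linear. Its breakpoints lie among the reciprocals of odd integers, and it increases for $s\ge1$.

By dominated convergence, $L(\mathbf 1/k)/\beta\to r_k$ for each odd $k$. Fix any odd $k_0$ with $r_{k_0}>r_1$. For large $p$, convexity places the minimizer in $[1/k_0,1]$, so $\rho\to\min_{k\le k_0}r_k$. Since $r_k\to\infty$, this holds for every large $k_0$, and the limit is $\min_kr_k$.

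At $b=1/\sqrt3$ we have $\cosh^2w=3/2$, so $\cosh3w=3\cosh w$ and $r_1=r_3=\sqrt3$. Since $r_k$ is convex as a function of $1/k$, no other $r_k$ is smaller. ∎

## Appendix C. Proof of Theorem 5

We apply Lemma 10 to the whole score, and may assume $u>0$.

**The first bound.** From $|a|\le|s|+|s-a|$ we get $\int_{\mathbb R}e^{-|a|/2}e^{-|s-a|}\,da\ge\frac43e^{-|s|/2}$. Therefore
$$
\frac43\sum_\xi e^{-|S|/2}\le\int_{\mathbb R}e^{-|a|/2}\psi_1(a)\,da\le4e^{2u}\psi_1(0).
$$
That is, $\mathbb E_Qe^{|S|/2}\le3e^{2u}$. By Jensen's inequality $R\le4u+2\ln3$. Lemma 8 with $t=1$ gives $\rho\le R+\frac12+\frac e4\le4u+4$.

**The second bound.** Let $t=1.1996\ldots$ minimize $(\cosh t)/t$, so that $\cosh t=\kappa t=1.810\ldots$. We first show that
$$
J(a):=\int_0^ae^{-s}\big(tf_t(s)-\cosh t\big)\,ds\le0\qquad\text{for all }a>0.\tag{9}
$$
For $s\le t$ we have $e^{-s}tf_t(s)=t\cosh s-s\sinh s$, and for $s\ge t$ we have $tf_t(s)=s$. Integrating,
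$$
J(a)=\begin{cases}(t+1)\sinh a-a\cosh a-(1-e^{-a})\cosh t,&a\le t,\\[2pt]-(a+1-\cosh t)\,e^{-a},&a\ge t.\end{cases}
$$
The second expression is negative. For $a\le t<1.2$, the Taylor bounds $\tanh x\le x-x^3/3+2x^5/15$ and $a\coth a\ge1+a^2/3-a^4/45$ give
$$
\tanh(a/2)\le a/2-a^3/32,\qquad a\coth a\ge1+0.3a^2.
$$
Using $\cosh t>1.8$, we get
$$
-\frac{J(a)}{\sinh a}=\Big(1-\tanh\frac a2\Big)\cosh t+a\coth a-1-t\ \ge\ 0.3(1-a)(2-a)+\frac9{160}a^3 .
$$
For $a\le1$ both terms on the right are nonnegative. For $1\le a\le1.2$ the first is at least $-0.048$ and the second exceeds $0.056$. This proves (9).

Now let $\eta=\sqrt u$. Draw $\xi$ uniformly, and let $\zeta$ be an independent variable with density $\frac12e^{-|z|}$. The variable $S+\eta\zeta$ has an even density $\pi$ proportional to $\psi_{1/\eta}$. By Lemma 10, the nonincreasing function $\bar\pi(a)=\sup_{A\ge a}\pi(A)$ satisfies $\pi\le\bar\pi\le e^{2\eta}\pi$ on $[0,\infty)$.

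The function $f_t$ is Lipschitz and at least $1$. So the logarithms of $e^{-|s|}$ and of $e^{-|s|}f_t(|s|)$ are Lipschitz, with absolute constants. Replacing $S$ by $S+\eta\zeta$ thus changes the expectation of either function by a factor $1+O(\eta)$. By Lemma 8,
$$
\rho\le\frac{\mathbb E\,e^{-|S|}f_t(|S|)}{\mathbb E\,e^{-|S|}}=(1+O(\eta))\,\frac{\int_0^\infty\bar\pi(s)e^{-s}f_t(s)\,ds}{\int_0^\infty\bar\pi(s)e^{-s}\,ds}.
$$
Since $\bar\pi$ is a nonnegative mixture of indicators of intervals $[0,a]$, the last ratio is at most $\kappa$ by (9).

Finally, the limit in Theorem 4 is at least $\kappa w/\sinh w$, which tends to $\kappa$ as $w\to0$. So $\kappa$ cannot be improved. ∎

## Appendix D. Remaining Proofs

*Proof of Proposition 6.* Use the ensemble of Appendix A.2 with $\lambda=2$, and with $m$ the largest allowed number of the form $2^r-1$. Then $M=4e^t$, and every counter value has a unique representation. We bound $\varepsilon$ by $L(\mathbf w/(3t))=\mathbb E_P\ell(N/3)$.

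Patterns with $N\ge3$ contribute nothing. By Lemma 12, those with $N<0$ contribute $(\frac13+o(1))mM/Z$.

The only patterns with $0\le N<3$ are unanimous ones with $N=1$. For these, $|U+U'|\le2m$ forces $(3m+1)c+mT\in\{1,-1,2m+1\}$. So they are exactly the $4m+20$ patterns of $\mathcal A$. Since $\ell(1/3)=1/3$, they also contribute $(\frac13+o(1))mM/Z$. Hence $\varepsilon\le(\frac23+o(1))m\beta$.

On the other hand, $P(\xi)\ge\alpha(\xi)$ and $P'(-\xi)\ge\alpha(\xi)$ for every $\xi\in\mathcal A$. By (6) and (7), every rule satisfies
$$
\operatorname{err}_{\mathcal D_{\mathbf b}}(g)+\operatorname{err}_{\mathcal D'}(g)\ge(1-o(1))\,m\beta .
$$
A minimax rule has $\operatorname{err}_{\mathcal D'}(g)\le\varepsilon$, and so $\operatorname{err}_{\mathcal D_{\mathbf b}}(g)\ge(\frac13-o(1))m\beta$. Since $m=\Theta(k/\log k)$, both claims follow by choosing $k$ and $B$ as at the end of Appendix A.3. ∎

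*Proof of Proposition 7.* Let $\hat P$ be the empirical law of the $n$ patterns. The duality argument of Proposition 1 gives $\hat\varepsilon_n=\min_{\sigma\ge0}\mathbb E_{\hat P}\,\ell(\sigma^\top\xi)$.

Let $\sigma^*$ minimize $L$. For a feasible $\mathcal D$,
$$
\mathbb E\hat\varepsilon_n\le\mathbb E_{\mathcal D}\,\ell(\xi^\top\sigma^*)=\tfrac12\Big(1+\mathbb E_\mu[\,|\mathbf x^\top\sigma^*|-1]_+-\mathbb E_{\mathcal D}[\xi]^\top\sigma^*\Big)\le L(\sigma^*)=\varepsilon .
$$

For the second claim, $\ell$ is nonnegative and $P$ has full support. So $\hat\varepsilon_n/\varepsilon$ lies between $\min_\xi\hat P(\xi)/P(\xi)$ and $\max_\xi\hat P(\xi)/P(\xi)$. Under $\mathcal D_{\mathbf b}$, both tend to $1$ almost surely. ∎
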